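# Orthogonality and local quasi-optimality of the stochastic dynamical low-rank approximation method

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the mean-square error of the stochastic dynamical low-rank (SDLR) method of Cao and Lu, in continuous time. This method differs from the dynamically orthogonal (DO) method by an Itô correction derived from second moments alone. For linear SDEs in which each noise is purely additive or purely multiplicative, we show that the correction makes the approximation, started from a Karhunen–Loève truncation, an exact orthogonal projection of the solution. If such an SDE is dissipative and its best rank-$r$ error is small relative to the retained eigenvalues, then SDLR is quasi-optimal with a factor linear in time. This includes trace-norm bounds for Lindblad equations. For Lipschitz SDEs, we bound the error by a multiple of the distance, in an Itô norm, to any sufficiently close rank-$r$ process. The multiple is independent of the smallest retained eigenvalue $\lambda$, whereas its worst case for DO is $\exp(\Theta(\lambda^{-1/3}))$. Residual-based bounds for SDLR, on the other hand, lose a factor $\lambda^{-1/6}$ in the worst case, and this exponent is sharp.

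## 1. Introduction

High-dimensional stochastic differential equations (SDEs) arise as particle descriptions of Fokker–Planck equations and as unravelings of Lindblad equations. One way to reduce their cost is to confine the samples to a moving subspace. Given a $\mathbb C^n$-valued SDE

$$
dX_t=a(X_t,t)\,dt+\sum_{j=1}^N b_j(X_t,t)\,dW_j, \tag{1}
$$

one looks for an approximation $Z_t=U(t)Y_t$, where $U(t)$ is a deterministic $n\times r$ matrix and $Y_t$ is an $r$-dimensional process.

The dynamically orthogonal (DO) method [3, 4], a counterpart of the method of Koch and Lubich [2], moves $U$ using the drift alone. The stochastic dynamical low-rank (SDLR) method of Cao and Lu [1] is derived on a space of measures, with the single test function $f(x)=xx^\dagger$. It adds to the equation for $U$ an Itô correction that contains the inverse Gram matrix of $Y$. This derivation ignores how the randomness is realized, and the error bound in [1] concerns only second moments, under a closure assumption. One may nevertheless drive $X$ and $Z$ by the same Brownian motions and ask:

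> What does a correction designed for second moments do to the mean-square distance between $X_t$ and $Z_t$? How does this distance compare with the best one possible at rank $r$?

The classical quasi-optimality bounds, for matrices [2] and for random parabolic equations [9], have constants that grow exponentially in the inverse of the smallest singular value. For SDEs, a Wasserstein bound for DO is given in [7], and robust integrators are developed in [5, 8]. Kazashi, Nobile and Zoccolan [5] bound the error of a splitting scheme for DO in terms of a modelling error, independently of the smallest singular value. They observe that the scheme consistent with SDLR performs better, but obtain no such bound for it. In [6] they rederive SDLR and leave open which formulation is preferable.

Our results are as follows.

1. For linear SDEs, with each noise purely additive or purely multiplicative, SDLR keeps the error uncorrelated with the approximation if it is so initially. No other equation for $U$ does this (Theorem 1).
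2. If such an SDE is dissipative and the best rank-$r$ error is small relative to the retained eigenvalues, then the largest mean-square error on $[0,T]$ is at most $2(1+\gamma T)$ times the largest best error. Here $\gamma$ bounds the dissipation rate (Theorem 2).
3. For Lipschitz SDEs, suppose that a rank-$r$ process with Gram matrix at least $\lambda$ lies within distance $\varepsilon\lesssim\lambda$ of $X$ in an Itô norm. Then the SDLR error is $O(\varepsilon)$, uniformly in $\lambda$, $r$ and $n$ (Theorem 3). For DO the worst-case constant is $\exp(\Theta(\lambda^{-1/3}))$, already for $r=2$ (Theorem 4).
4. For Lipschitz SDEs, the residual controls the SDLR error up to a factor of order $\lambda^{-1/6}$, and the exponent is sharp (Theorem 5).

All results concern continuous time and exact expectations. They do not settle the question on time discretization in [5].

Some ingredients have precedents. That truncation gives a lower bound whose lost mass equals its error is familiar from finite state projection [11] and from streaming SVD algorithms [12]. Theorem 1 is a time-dependent relative of the optimal projection equations of model reduction [13]. The drift estimates in Theorem 3 are curvature bounds as in [2], and the log-determinant in Lemma 2 is a classical device in least squares theory [14].

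Section 2 recalls the two methods. Sections 3 and 4 treat linear and Lipschitz SDEs respectively, and Section 5 treats Lindblad equations. Section 6 contains the examples that prove sharpness, and Section 7 concludes.

For a random vector we write $\|V\|=(\mathbb E|V|^2)^{1/2}$, and for a family $b=(b_j)$ we write $\|b\|^2=\sum_j\|b_j\|^2$. The trace, operator and Hilbert–Schmidt norms are $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_{HS}$. Eigenvalues $\lambda_i(\cdot)$ are listed in decreasing order.

## 2. Problem setup and low-rank dynamics

The $W_j$ are independent real Brownian motions for a filtration $(\mathcal F_t)$, and initial values are $\mathcal F_0$-measurable and square integrable. The coefficients are continuous on $\mathbb C^n\times[0,T]$, and both $a$ and $b=(b_j)$ are $L$-Lipschitz in $x$, with $L>0$. We usually omit the argument $t$. The letter $K$ denotes constants that depend only on $L$ and $T$.

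For $Z=UY$ with $U^\dagger U=I$, let

$$
P=UU^\dagger,\quad Q=I-P,\quad \sigma=\mathbb E[YY^\dagger],\quad D=\sum_j\mathbb E\big[b_j(Z)b_j(Z)^\dagger\big].
$$

We say that $Z$ has rank $r$ if $\sigma$ is invertible. The low-rank dynamics are

$$
dY=U^\dagger a(Z)\,dt+\sum_jU^\dagger b_j(Z)\,dW_j,\qquad
\dot U=Q\big(\mathbb E[a(Z)Y^\dagger]+\chi DU\big)\sigma^{-1}. \tag{2}
$$

The choice $\chi=1$ is the SDLR method [1, Theorem 1], and $\chi=0$ is the DO method in the form of [4]. The product rule gives

$$
dZ=\big(a(Z)-R+\chi FZ\big)\,dt+\sum_jPb_j(Z)\,dW_j, \tag{3}
$$

where the drift residual $R$ and the Itô correction $F$ are

$$
R=Q\big(a(Z)-\mathbb E[a(Z)Y^\dagger]\sigma^{-1}Y\big),\qquad F=QDU\sigma^{-1}U^\dagger .
$$

**Lemma 1.** *For an initial value of rank $r$, Eq. (2) has a unique local solution. It can be continued as long as $\sigma^{-1}$ stays bounded.*

The routine proof is in Appendix A.1.

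We write $\rho=\mathbb E[XX^\dagger]$ and $\rho_{LR}=U\sigma U^\dagger$. The mean-square error, and its smallest possible value among random vectors of rank at most $r$, are

$$
\delta(t)=\|X_t-Z_t\|^2,\qquad \delta_{\rm opt}(t)=\sum_{i>r}\lambda_i(\rho(t)).
$$

The minimum is attained by the Karhunen–Loève (KL) truncation, which projects $X_t$ onto $r$ leading eigenvectors of $\rho(t)$.

## 3. SDLR method for linear SDEs

We call Eq. (1) *linear* if

$$
a(x,t)=\Lambda(t)x,\qquad b_j(x,t)=\Theta_j(t)x+c_j(t),
$$

where for each $j$ either $\Theta_j\equiv0$ or $c_j\equiv0$. In this case $R=0$. Let $S=\Lambda+\Lambda^\dagger$.

### 3.1. Orthogonality of the error

**Theorem 1.** *Let the SDE be linear, and let $Z_0$ have rank $r$ and satisfy $\mathbb E[(X_0-Z_0)Z_0^\dagger]=0$.*

*(i) The SDLR solution exists on $[0,T]$, and for all $t$*

$$
\mathbb E[(X_t-Z_t)Z_t^\dagger]=0,\qquad\text{that is,}\qquad Z_t=\mathbb E[X_tY_t^\dagger]\,\sigma(t)^{-1}Y_t. \tag{4}
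$$

*(ii) The matrix $\Delta=\mathbb E[(X-Z)(X-Z)^\dagger]$ equals $\rho-\rho_{LR}$ and solves*

$$
\dot\Delta=\Lambda\Delta+\Delta\Lambda^\dagger+\sum_j\Theta_j\Delta\Theta_j^\dagger+QDQ. \tag{5}
$$

*In particular, $\rho_{LR}\le\rho$ and $\delta=\|\rho-\rho_{LR}\|_1$.*

*(iii) Conversely, let $U$ be any $C^1$ curve with $U^\dagger U=I$ and $U^\dagger\dot U=0$. Let $Y$ solve the first equation in (2), with $\sigma$ invertible. If Eq. (4) holds for all $t$, then $(U,Y)$ is the SDLR solution.*

**Remark.** The hypothesis holds if $Z_0=X_0$ or if $Z_0$ is the KL truncation. Eq. (4) says that $Z_t$ is the best linear reconstruction of the *exact* solution from $Y_t$, although $X$ is never computed.

*Proof.* By Itô's formula, $\dot\sigma=U^\dagger\Lambda U\sigma+\sigma U^\dagger\Lambda^\dagger U+U^\dagger DU$. Hence

$$
\frac d{dt}\operatorname{tr}\sigma^{-1}=-\operatorname{tr}(\sigma^{-1}U^\dagger SU)-\operatorname{tr}(\sigma^{-2}U^\dagger DU). \tag{6}
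$$

Thus $\operatorname{tr}\sigma^{-1}$ grows at most exponentially, and Lemma 1 gives existence on $[0,T]$.

Now let $U$ be any curve as in (iii), and put $\widetilde F=(\dot U-Q\Lambda U)U^\dagger$ and $e=X-Z$. Then

$$
\begin{aligned}
dZ&=(\Lambda+\widetilde F)Z\,dt+\sum_jPb_j(Z)\,dW_j,\\
de&=(\Lambda e-\widetilde FZ)\,dt+\sum_j\big(\Theta_je+Qb_j(Z)\big)\,dW_j .
\end{aligned}
$$

Let $C=\mathbb E[eZ^\dagger]$. Since $\Theta_j=0$ or $c_j=0$, we have $\Theta_j\mathbb E[e\,b_j(Z)^\dagger]=\Theta_jC\Theta_j^\dagger$. Therefore

$$
\dot C=\Lambda C+C(\Lambda+\widetilde F)^\dagger+\sum_j\Theta_jC\Theta_j^\dagger P+\big(QDP-\widetilde F\rho_{LR}\big),\qquad C(0)=0 .
$$

So $C$ vanishes identically if and only if the last bracket does. The bracket vanishes exactly when $\dot U=Q\Lambda U+QDU\sigma^{-1}$, which is the SDLR equation. This proves (i) and (iii).

Finally, $C=0$ gives $\rho=\rho_{LR}+\Delta$. In Itô's formula for $\mathbb E[ee^\dagger]$, each cross term between $e$ and $Z$ contains $C$ or $C^\dagger$. Dropping these terms leaves Eq. (5). ∎

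### 3.2. Quasi-optimality

We call a linear SDE *dissipative* if $S+\sum_j\Theta_j^\dagger\Theta_j\le0$. Any linear SDE becomes dissipative after $X_t$ is multiplied by $\exp(-\omega t)$ with $\omega$ large, and Eq. (2) commutes with this rescaling.

**Theorem 2.** *Let the SDE be linear and dissipative, with $S\ge-\gamma I$ on $[0,T]$. Let $Z$ be the SDLR solution started from the KL truncation. Put*

$$
k=1+\gamma T,\qquad \delta_*=\max_{[0,T]}\delta_{\rm opt},\qquad \nu=\max_{[0,T]}\sum_{i\le r}\frac1{\lambda_i(\rho)} .
$$

*If $\nu$ is finite and $100k^3\nu\delta_*\le1$, then for all $t\le T$ we have $\delta(t)\le 2k\delta_*$ and*

$$
\delta(t)\le\delta_{\rm opt}(t)+\gamma\int_0^t\delta_{\rm opt}\,ds+7k^{5/2}(\nu\delta_*)^{1/2}\delta_* . \tag{7}
$$

**Remark.** The constant depends neither on the anti-Hermitian part of $\Lambda$ nor on the additive noise. The smallness condition cannot be dropped, and linear growth in $\gamma T$ is unavoidable (Sections 6.1 and 6.2).

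*Proof.* Split $\delta=q+w$, with $q=\operatorname{tr}(Q\Delta)$ and $w=\operatorname{tr}(P\Delta)$. Note that $w(0)=0$. We work on an interval $[0,t_1]$ on which $m=\max\delta$ satisfies

$$
\nu m\le(7k)^{-2}. \tag{8}
$$

Since $\rho_{LR}=\rho-\Delta$, Weyl's inequality gives $\lambda_i(\sigma)\ge\lambda_i(\rho)/2$ for $i\le r$. Hence $\operatorname{tr}\sigma^{-1}\le2\nu$.

We first bound $q$. Let $I-Q_*$ be the projection onto $r$ leading eigenvectors of $\rho$. Since the ranks agree, $\theta:=\|Q-Q_*\|_2=\|Q_*P\|_2$. Then

$$
\delta_{\rm opt}=\operatorname{tr}(Q_*\rho_{LR})+\operatorname{tr}(Q_*\Delta)\ge\frac{\theta^2}{2\nu}+q-\theta\delta\ge q-\frac{\nu m^2}2 . \tag{9}
$$

Next we bound $w$. We have $\dot P=Q\Lambda P+P\Lambda^\dagger Q+F+F^\dagger$, and the source $QDQ$ in Eq. (5) does not contribute to $\operatorname{tr}(P\dot\Delta)$. Using $P\Lambda+Q\Lambda P=\Lambda-Q\Lambda Q$ and dissipativity, we get

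$$
\dot w=\operatorname{tr}\Big[\Delta\Big(S-QSQ+\sum_j\Theta_j^\dagger P\Theta_j+F+F^\dagger\Big)\Big]\le\gamma q+2m\|F\|_2 .
$$

Writing $FU=(QD^{1/2})(D^{1/2}U\sigma^{-1})$ gives

$$
\|F\|_2^2\le\operatorname{tr}(QDQ)\operatorname{tr}(\sigma^{-2}U^\dagger DU).
$$

The trace of Eq. (5) gives $\dot\delta\ge-\gamma\delta+\operatorname{tr}(QDQ)$, so $\int\operatorname{tr}(QDQ)\le km$. Eq. (6) gives $\int\operatorname{tr}(\sigma^{-2}U^\dagger DU)\le2k\nu$. Hence $\int\|F\|_2\le k\sqrt{2\nu m}$.

Combining these bounds with Eqs. (8) and (9), we obtain

$$
\delta(t)-\delta_{\rm opt}(t)-\gamma\int_0^t\delta_{\rm opt}\,ds\le\frac{k\nu m^2}2+2km\sqrt{2\nu m}\le3km\sqrt{\nu m}\le\frac{3m}7 . \tag{10}
$$

It follows that $m\le7k\delta_*/4$, and so $\nu m\le7/(400k^2)<(7k)^{-2}$. Since Eq. (8) holds strictly at $t_1=0$, by continuity it holds up to $T$. Inserting the bound on $m$ into $3km\sqrt{\nu m}$ gives Eq. (7). ∎

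## 4. Error analysis for Lipschitz SDEs

### 4.1. An a priori bound

For a process with $dV=\alpha\,dt+\sum_j\beta_j\,dW_j$, define the Itô norm

$$
\|V\|_{\rm I}=\|V_0\|+\int_0^T\|\alpha\|\,dt+\Big(\int_0^T\|\beta\|^2dt\Big)^{1/2}\ \ge\ \max_t\|V_t\| .
$$

A *rank-$r$ process* is a process $\hat Z=\hat U\hat Y$ of finite Itô norm. Here $\hat U$ is deterministic and absolutely continuous with $r$ orthonormal columns, and $\hat Y$ is an Itô process with invertible Gram matrix $\hat\sigma$. Hats indicate the objects associated with $\hat Z$.

**Theorem 3.** *There is $K=K(L,T)$ with the following property. Let $\hat Z$ be any rank-$r$ process with $\hat\sigma\ge\lambda I$ on $[0,T]$, where $\lambda>0$. Let $Z_0$ have rank $r$, and put*

$$
\varepsilon=\|X-\hat Z\|_{\rm I}+\|X_0-Z_0\| .
$$

*If $K\varepsilon\|\hat Z\|_{\rm I}\le\lambda$, then the SDLR solution exists on $[0,T]$ and*

$$
\max_t\|X_t-Z_t\|\le K\varepsilon .
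$$

**Remark.** No tangency assumption is made on the coefficients. If $Z_0$ is the KL truncation, then $\varepsilon\le2\|X-\hat Z\|_{\rm I}$.

*Proof.* Identify a random vector $V$ with the operator $\varphi\mapsto\mathbb E[V\varphi]$ from $L^2(\Omega)$ to $\mathbb C^n$. Then $VV'^*=\mathbb E[VV'^\dagger]$, and $\|V\|$ is the Hilbert–Schmidt norm. Let $Z^+$ be the pseudo-inverse of $Z$, and put $\Pi=Z^+Z$ and $\Pi^\perp=I-\Pi$. In this notation,

$$
P=ZZ^+,\qquad R=Q\,a(Z)\,\Pi^\perp,\qquad FZ=Q\sum_jb_j(Z)b_j(Z)^*(Z^+)^* .
$$

Write $d\hat Z=\alpha\,dt+\sum_j\beta_j\,dW_j$. The product form of $\hat Z$ implies $\beta_j=\hat P\beta_j$ and $\alpha=\hat P\alpha+\hat Q\alpha\hat\Pi$. Put

$$
e=\hat Z-Z,\qquad d_a=a(Z)-\alpha,\qquad d_b=b(Z)-\beta,\qquad M=\|\hat Z\|_{\rm I}\ge\sqrt\lambda .
$$

We work on an interval on which $\|e\|\le\lambda/(6M)$. There $\|e\|\le\sqrt\lambda/2$, so $\|\hat Z^+\|_2\le\lambda^{-1/2}$ and $\|Z^+\|_2\le2\lambda^{-1/2}$. Eq. (3) gives

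$$
\frac d{dt}\|e\|^2=2\operatorname{Re}\langle e,R-d_a\rangle+\|Pd_b\|^2+\|Q\beta\|^2-2\chi\operatorname{Re}\langle e,FZ\rangle . \tag{11}
$$

*Drift terms.* Since $QZ=0$ and $Z\Pi^\perp=0$, we have

$$
Q\hat P=Qe\hat Z^+,\qquad \hat\Pi\Pi^\perp=\hat Z^+e\Pi^\perp,\qquad Qe\Pi^\perp=Q\hat P\,e\Pi^\perp .
$$

Consequently,

$$
\|Qe\Pi^\perp\|\le\frac{\|e\|^2}{\sqrt\lambda},\qquad \|Q\alpha\Pi^\perp\|\le\frac{2\|e\|\,\|\alpha\|}{\sqrt\lambda}.
$$

Now $R-d_a=Q\alpha\Pi^\perp-(d_a-Qd_a\Pi^\perp)$, and $V\mapsto V-QV\Pi^\perp$ is an orthogonal projection. Hence

$$
2\operatorname{Re}\langle e,R-d_a\rangle\le2\|e\|\,\|d_a\|+\frac{4\|e\|^3\|\alpha\|}\lambda . \tag{12}
$$

*Noise terms.* The term $\|Q\beta\|^2$ can be as large as $\|e\|^2\|\beta\|^2/\lambda$. The main point is that the Itô correction absorbs it. By cyclicity of the trace,

$$
\langle e,FZ\rangle=\sum_j\big\langle QeZ^+b_j(Z),\,Qb_j(Z)\big\rangle=\langle Q\beta+\eta,\ Q\beta+Qd_b\rangle ,
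$$

where

$$
\eta_j=QeZ^+d_{b,j}+(QeZ^+-Q)\hat P\beta_j .
$$

Completing the square, the last three terms of Eq. (11) with $\chi=1$ equal

$$
\|d_b\|^2+\|\eta\|^2-\|Q\beta+\eta+Qd_b\|^2 .
$$

To bound $\eta$, use $\hat P=\hat Z\hat Z^+$, $\hat Z=Z+e$ and $Q\hat Z=Qe$. These give

$$
(QeZ^+-Q)\hat P=(QeZ^+e-Qe\Pi^\perp)\hat Z^+ ,
$$

whose operator norm is at most $3\|e\|^2/\lambda$. Also $\|QeZ^+\|_2\le1$. Thus $\|\eta\|\le\|d_b\|+3\|e\|^2\|\beta\|/\lambda$, and the noise terms are at most

$$
3\|d_b\|^2+\frac{18\|e\|^4\|\beta\|^2}{\lambda^2}. \tag{13}
$$

*Conclusion.* Put $f=L\varepsilon+\|a(X)-\alpha\|$ and $g=L\varepsilon+\|b(X)-\beta\|$. Then $\|d_a\|\le L\|e\|+f$ and $\|d_b\|\le L\|e\|+g$. Moreover, $\int f\le(1+LT)\varepsilon$ and $\int g^2\le(1+L\sqrt T)^2\varepsilon^2$. Eqs. (11)–(13) yield

$$
\frac d{dt}\|e\|^2\le h\|e\|^2+2f\|e\|+6g^2,\qquad h=2L+6L^2+\frac{4\|e\|\,\|\alpha\|}\lambda+\frac{18\|e\|^2\|\beta\|^2}{\lambda^2}. \tag{14}
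$$

On our interval, $\int h\le(2L+6L^2)T+7/6$. Since $\|e_0\|\le\varepsilon$, Grönwall's inequality shows that $\bar e=\max\|e\|$ satisfies

$$
\bar e^2\le\exp\Big(\int h\Big)\Big(\varepsilon^2+2\bar e\int f+6\int g^2\Big).
$$

Hence $\bar e\le K_0\varepsilon$ for some $K_0=K_0(L,T)\ge1$.

Take $K=7K_0$. Then $\varepsilon\le K_0\varepsilon\le\lambda/(7M)$, so the condition $\|e\|\le\lambda/(6M)$ holds strictly at time $0$ and never becomes an equality. In particular $\sigma\ge\lambda I/4$, and by Lemma 1 the solution exists up to $T$. Finally, $\|X-Z\|\le(K_0+1)\varepsilon\le K\varepsilon$. ∎

### 4.2. Comparison with the DO method

Without the correction, the error grows at a rate given by the size of the noise relative to the Gram matrix. The next lemma bounds this rate, using the fact that a Lipschitz drift cannot quickly remove noise once it has entered. Its proof is in Appendix A.2.

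**Lemma 2.** *Let $dY=A_t\,dt+\sum_jB_{j,t}\,dW_j$ in $\mathbb C^r$, with $\sigma=\mathbb E[YY^\dagger]\ge\lambda I$ and $\int_0^T\|B\|^2dt\le M^2$. Suppose that*

$$
\int_0^T\|A_t-\bar A(Y_t,t)\|\,dt\le\sqrt\lambda
$$

*for some deterministic function $\bar A$ that is $L$-Lipschitz in its first argument. Then $\kappa=\sum_j\mathbb E[B_j^\dagger\sigma^{-1}B_j]$ satisfies*

$$
\int_0^T\kappa\,dt\le Kr\,(1+M^2/\lambda)^{1/3}.
$$

**Theorem 4.** *(i) Theorem 3 holds for the DO method if $K$ is replaced, in both hypothesis and conclusion, by*

$$
\exp\Big(Kr\big(\|\hat Z\|_{\rm I}^2/\lambda\big)^{1/3}\Big).
$$

*(ii) The exponent $1/3$ is sharp. For a sequence $\lambda\to0$ and every $\varepsilon\in(0,\sqrt\lambda\,]$, there are data as in Theorem 3, with $n=3$, $r=2$, $L=T=1$, $\|\hat Z\|_{\rm I}\le2$ and $Z_0=X_0$, such that the DO solution satisfies*

$$
\sup_t\|X_t-Z_t\|\ge\tfrac12\min\Big\{\sqrt\lambda,\ \varepsilon\exp\big(\lambda^{-1/3}/125\big)\Big\}-\varepsilon .
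$$

*The supremum is over its interval of existence in $[0,1]$.*

*Proof.* For $\chi=0$, we use instead

$$
\|Q\beta\|^2=\|Qe\hat Z^+\beta\|^2\le\hat\kappa\|e\|^2,\qquad \hat\kappa=\sum_j\mathbb E\big[\beta_j^\dagger\hat U\hat\sigma^{-1}\hat U^\dagger\beta_j\big].
$$

Thus Eq. (14) holds with $h+\hat\kappa$ in place of $h$. The rest of the proof applies with $K_0\exp(\int\hat\kappa)$ in place of $K_0$.

After rotating the two factors of $\hat Z$ by a time-dependent unitary matrix, we may assume that $\hat U^\dagger\dot{\hat U}=0$. Then $\hat Y$ has drift $\hat U^\dagger\alpha$ and diffusion $\hat U^\dagger\beta$. We apply Lemma 2 with $\bar A(y,t)=\hat U^\dagger a(\hat Uy,t)$. Its hypothesis holds because, for $K$ large enough,

$$
\int\|\alpha-a(\hat Z)\|\,dt\le(1+LT)\varepsilon\le\sqrt\lambda .
$$

This proves (i). Part (ii) is proved in Section 6.3. ∎

### 4.3. An a posteriori bound

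Define the residual of a low-rank solution by

$$
\mathcal R=\|X_0-Z_0\|+\int_0^T\|R\|\,dt+\Big(\int_0^T\operatorname{tr}(QDQ)\,dt\Big)^{1/2}.
$$

Subtracting Eq. (3) from Eq. (1) and applying Grönwall's inequality as above gives

$$
\max_t\|X_t-Z_t\|\le K\Big(\mathcal R+\chi\int_0^T\|FZ\|\,dt\Big). \tag{15}
$$

So the DO error is always bounded by $K\mathcal R$. In Theorem 4(ii), it is the residual itself that grows. Under the hypotheses of Theorem 1, Eq. (5) gives the same bound for SDLR. For nonlinear SDEs there is a loss.

**Theorem 5.** *(i) Suppose that the SDLR solution exists on $[0,T]$, with $\sigma\ge\lambda I$ and $\int_0^T\|b(Z)\|^2dt\le M^2$. Then*

$$
\max_t\|X_t-Z_t\|\le K\sqrt r\,(1+M^2/\lambda)^{1/6}\,\mathcal R .
$$

*(ii) For a sequence $\lambda\to0$, there are SDEs with $n=3$, $r=2$, $L=T=1$ and $M^2\le2$ for which the error is at least $\frac13\lambda^{-1/6}\mathcal R>0$.*

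*Proof.* With $\kappa=\operatorname{tr}(\sigma^{-1}U^\dagger DU)$, we have

$$
\|FZ\|^2=\|QDU\sigma^{-1/2}\|_{HS}^2\le\kappa\operatorname{tr}(QDQ).
$$

Hence $\int\|FZ\|\le\mathcal R(\int\kappa)^{1/2}$. Eq. (15) and Lemma 2, applied to $Y$, prove (i). Part (ii) is proved in Section 6.4. ∎

## 5. Connections to unraveling of Lindblad equations

Consider the Lindblad equation

$$
\dot\rho=\mathcal L(\rho)=-i[H,\rho]+\sum_l\Big(\mathsf L_l\rho\mathsf L_l^\dagger-\tfrac12\{\mathsf L_l^\dagger\mathsf L_l,\rho\}\Big),\qquad\operatorname{tr}\rho(0)=1 .
$$

Its linear unraveling has $\Lambda=-iH-\frac12\sum_l\mathsf L_l^\dagger\mathsf L_l$, and the $\Theta_j$ are the matrices $\mathsf L_l/\sqrt2$ and $i\mathsf L_l/\sqrt2$. By [1, Theorem 5], the second moment of the SDLR approximation of any diffusive unraveling solves

$$
\dot\sigma=U^\dagger\mathcal L(\rho_{LR})U,\qquad\dot U=Q\,\mathcal L(\rho_{LR})\,U\sigma^{-1}. \tag{16}
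$$

This is the low-rank equation of Le Bris and Rouchon [10] without the trace constraint.

**Corollary 1.** *Let $\rho(0)$ have rank at least $r$, and start Eq. (16) from its rank-$r$ spectral truncation. Let $X$ be the linear unraveling, and let $Z$ be its SDLR approximation from the corresponding KL truncation.*

*(i) For all $t$,*

$$
\delta(t)=\mathbb E|X_t-Z_t|^2=\|\rho(t)-\rho_{LR}(t)\|_1=1-\operatorname{tr}\rho_{LR}(t).
$$

*(ii) For every random matrix $0\le O\le I$, which may depend on the whole noise record,*

$$
\Big|\mathbb E\langle X_t,OX_t\rangle-\frac{\mathbb E\langle Z_t,OZ_t\rangle}{1-\delta(t)}\Big|\le\sqrt{\delta(t)} .
$$

*(iii) Put $\gamma=\|\sum_l\mathsf L_l^\dagger\mathsf L_l\|_2$. If $100(1+\gamma T)^3\nu\delta_*\le1$, with $\nu$ and $\delta_*$ as in Theorem 2, then for every Hamiltonian $H$*

$$
\max_{t\le T}\|\rho-\rho_{LR}\|_1\le2(1+\gamma T)\max_{t\le T}\ \min_{\operatorname{rank}\rho'\le r}\|\rho-\rho'\|_1 .
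$$

*Proof.* Here $S=-\sum_l\mathsf L_l^\dagger\mathsf L_l$ and $S+\sum_j\Theta_j^\dagger\Theta_j=0$. So (i) and (iii) follow from Theorems 1 and 2.

By Eq. (4), the unit vectors $X_t$ and $Z_t/\|Z_t\|$ in $L^2(\Omega;\mathbb C^n)$ have inner product $\sqrt{1-\delta}$. The corresponding pure states therefore have trace distance $\sqrt\delta$, which gives (ii). ∎

Thus the trace lost by Eq. (16) is exactly its error. It also certifies the individual trajectories of the linear unraveling in mean square.

## 6. Examples

Let $\mathsf e_i$ be the standard basis vectors, and let $\xi$ be a random sign independent of everything else. In Sections 6.1 and 6.3 all means vanish, so the version of DO with a separate mean [3] gives the same solution.

### 6.1. Brownian motion along a line

Take $n=2$, $r=1$, $T=1$ and

$$
dX=\mathsf e_1\,dW,\qquad X_0=Z_0=\sqrt\lambda\,\xi\,(\cos\theta,\sin\theta).
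$$

Then $\gamma=0$, $\nu=1/\lambda$ and $\delta_*\le\lambda\sin^2\theta$. If $|\sin\theta|\le1/10$, Theorem 2 gives $\delta\le2\lambda\sin^2\theta$ for SDLR. The DO basis does not move, so its error is $\delta(1)=\sin^2\theta$.

For $\theta=\pi/2$ we have $QDU=0$, and the SDLR basis does not move either. Then $\delta(1)=1$, although $\delta_*\le\lambda$. The process $\hat Z=(\sqrt\lambda\,\xi+W)\mathsf e_1$ has $\varepsilon=\sqrt{2\lambda}$. Hence both Theorems 2 and 3 need a smallness condition.

### 6.2. A two-level system

Take $r=1$, $H=0$, $\rho(0)=\mathsf e_1\mathsf e_1^\dagger$ and

$$
\mathsf L_1=\sqrt p\,\mathsf e_2\mathsf e_1^\dagger,\qquad \mathsf L_2=\sqrt\gamma\,\mathsf e_1\mathsf e_2^\dagger,\qquad 0<p\le\gamma .
$$

Then $U\equiv\mathsf e_1$ and $\delta(T)=1-\exp(-pT)$, while $\delta_*\le p/\gamma$ and $\nu\le2$. As $p\to0$, the hypothesis of Theorem 2 holds and $\liminf\delta(T)/\delta_*\ge\gamma T$.

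### 6.3. Instability of the DO method

We prove Theorem 4(ii). Let $\mu=1/(\pi m)$ for a positive integer $m$, and define

$$
A(y)=-\tfrac\mu2\cos(y/\mu),\quad B(y)=-\mu^2\sin(y/\mu),\qquad a(x)=A(x_1)\mathsf e_2,\quad b(x)=\mathsf e_1+B(x_1)\mathsf e_2 .
$$

For complex states, $x_1$ is replaced by its real part. These coefficients are $1$-Lipschitz. Let $\zeta$ be uniform on $[-1,1]$ and independent of $W$, and put

$$
\hat Y_1=\zeta+W_t,\qquad\hat Y_2=\mu^3\big(\xi+\cos(\hat Y_1/\mu)\big).
$$

By Itô's formula, $\hat Z=(\hat Y_1,\hat Y_2,0)$ solves the SDE. The phase $\hat Y_1/\mu$ is uniform modulo $2\pi$. Therefore, with $\lambda=\frac32\mu^6$,

$$
\hat\sigma=\operatorname{diag}(\tfrac13+t,\lambda),\qquad \mathbb E B(\hat Y_1)=0,\qquad\mathbb EB(\hat Y_1)^2=\mu^4/2,\qquad\|\hat Z\|_{\rm I}\le2 .
$$

Let $u(\theta)=(0,\cos\theta,\sin\theta)$, and start from

$$
X_0=Z_0=\hat Y_1(0)\mathsf e_1+\hat Y_2(0)u(\theta_0),\qquad 0<\theta_0\le\pi/3 .
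$$

Then $X-\hat Z$ is constant in time, so $\varepsilon=2\sqrt\lambda\sin(\theta_0/2)$. This takes every value in $(0,\sqrt\lambda\,]$. The third component satisfies $\|Z_3(0)\|=\sqrt\lambda\sin\theta_0\ge\varepsilon/2$.

We look for the DO solution in the form $U=[\mathsf e_1,u(\theta(t))]$. Then $Y_1=\hat Y_1$ and

$$
dY_2=\cos\theta\,\big(A(Y_1)\,dt+B(Y_1)\,dW\big).
$$

The reflection $(\zeta,W)\mapsto(-\zeta,-W)$ changes the sign of $Y_1$ and fixes $Y_2$. So $\sigma$ is diagonal and $\mathbb E[A(Y_1)Y_1]=0$. The equation for $U$ reduces to

$$
\dot\theta=-\sin\theta\,\frac{\mathbb E[A(Y_1)Y_2]}{\|Y_2\|^2},
$$

and by uniqueness this gives the DO solution. Since $Z_2=Y_2\cos\theta$ and $Z_3=Y_2\sin\theta$, the drift terms cancel in the derivative of $\|Z_3\|^2$, leaving

$$
\frac d{dt}\|Z_3\|^2=\frac{\mu^4}2\sin^2\theta\cos^2\theta=\frac{\mu^4\|Z_2\|^2}{2\|Y_2\|^4}\,\|Z_3\|^2 . \tag{17}
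$$

Suppose that $\|Z-\hat Z\|\le\sqrt\lambda/2$ throughout the interval of existence. Then

$$
\tfrac12\sqrt\lambda\le\|Z_2\|\le\|Y_2\|\le\tfrac32\sqrt\lambda ,
$$

so the solution exists up to time $1$. The growth rate in Eq. (17) is at least $2\mu^4/(81\lambda)\ge\lambda^{-1/3}/61$. Hence

$$
\|Z(1)-\hat Z(1)\|\ge\|Z_3(1)\|\ge\tfrac\varepsilon2\exp(\lambda^{-1/3}/125).
$$

Thus $\sup_t\|Z-\hat Z\|$ is at least the smaller of this quantity and $\sqrt\lambda/2$. Subtracting $\|X-\hat Z\|=\varepsilon$ proves the claim. ∎

### 6.4. Sharpness of the residual bound

We prove Theorem 5(ii). With the same notation, take $X_0=Z_0=\hat Z_0$ and the $1$-Lipschitz coefficients

$$
a(x)=A(x_1)\mathsf e_2-\tfrac13x_2\mathsf e_3,\qquad b(x)=\mathsf e_1+B(x_1)(\mathsf e_2+\mu^2\mathsf e_3).
$$

For $U=[\mathsf e_1,\mathsf e_2]$ and $Y=\hat Y$, we have

$$
\mathsf e_3^\dagger\big(\mathbb E[a(Z)Y^\dagger]+DU\big)=\big(0,\ -\lambda/3+\mu^6/2\big)=0 .
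$$

So the SDLR solution is $Z=\hat Z$, and $\int_0^1\|b(Z)\|^2dt\le2$. Since $Qa(Z)$ is linear in $Y$, we have $R=0$. Also $\operatorname{tr}(QDQ)=\mu^8/2$, so $\mathcal R=\mu^4/\sqrt2$.

On the other hand,

$$
X_3(1)=-\frac13\int_0^1\hat Y_2\,dt+\mu^2\int_0^1B(\hat Y_1)\,dW ,
$$

which gives $\mathbb E[\xi X_3(1)]=-\mu^3/3$. Since $Z_3=0$, the error is at least $\mu^3/3\ge\frac13\lambda^{-1/6}\mathcal R$. ∎

## 7. Conclusions and outlook

Although it was derived from second moments, the Itô correction has a precise effect on the mean-square error. For the linear SDEs of Section 3 it makes the error orthogonal to the approximation. For Lipschitz SDEs it removes an instability of the DO method near low-rank processes, at the price of a polynomial loss in residual-based bounds.

Two questions remain. Theorem 3 requires $\varepsilon\lesssim\lambda$, while Section 6.1 shows only that $\varepsilon\lesssim\sqrt\lambda$ is necessary, and we do not know the optimal threshold. It would also be useful to know which discretizations in time and in probability retain the cancellation behind Eq. (13).

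## Appendix A. Additional proofs

### A.1. Proof of Lemma 1

Regard Eq. (2), with $Q=I-UU^\dagger$, as an integral equation for $(U,Y)$ in $\mathbb C^{n\times r}\times L^2(\Omega;\mathbb C^r)$, with $Y$ adapted. Its coefficients are bounded and Lipschitz on sets where $U$, $\|Y\|$ and $\sigma^{-1}$ are bounded. Picard iteration therefore gives a unique solution on an interval whose length depends only on these bounds.

The matrix $I-U^\dagger U$ solves a homogeneous linear equation, so it remains zero. Linear growth of the coefficients then bounds $\|Y\|$ on $[0,T]$. Hence only $\sigma^{-1}$ can obstruct continuation. ∎

### A.2. Proof of Lemma 2

We compare $\sigma$ with the part of it that is produced by recent noise. For $s\le t$, let

$$
V_{s,t}=Y_t-\mathbb E[Y_t\mid\mathcal F_s],\qquad\widetilde A_{s,t}=A_t-\mathbb E[A_t\mid\mathcal F_s].
$$

For fixed $s$, we have $dV_{s,t}=\widetilde A_{s,t}\,dt+\sum_jB_j\,dW_j$ and $V_{s,s}=0$. Put $f(t)=\|A_t-\bar A(Y_t,t)\|$. Conditional expectation is the best $\mathcal F_s$-measurable approximation, so

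$$
\|\widetilde A_{s,t}\|\le\big\|A_t-\bar A(\mathbb E[Y_t\mid\mathcal F_s],t)\big\|\le f(t)+L\|V_{s,t}\| .
$$

Fix $\tau\le1/(4L)$. Let $\pi_t$ be the probability measure on $[0,t]$ with density $\tau^{-1}\exp(-(t-s)/\tau)$ and an atom of mass $\exp(-t/\tau)$ at $0$. Define

$$
\Gamma(t)=\int\mathbb E[V_{s,t}V_{s,t}^\dagger]\,\pi_t(ds),\qquad y=(\operatorname{tr}\Gamma)^{1/2}.
$$

Then $0\le\Gamma\le\sigma$ and $\Gamma(0)=0$. Moreover,

$$
\dot\Gamma=-\frac\Gamma\tau+\sum_j\mathbb E[B_jB_j^\dagger]+\int\mathbb E\big[\widetilde AV^\dagger+V\widetilde A^\dagger\big]\,\pi_t(ds), \tag{18}
$$

and $(\int\|\widetilde A\|^2d\pi_t)^{1/2}\le f+Ly$.

Taking the trace of Eq. (18) gives

$$
\frac d{dt}y^2\le-\frac{y^2}{2\tau}+2fy+\|B\|^2 .
$$

Put $\bar y=\max y$ and $J=1+M^2/\lambda$. Integrating, we find

$$
y(t)^2+\frac1{2\tau}\int_0^ty^2\,ds\le2\bar y\sqrt\lambda+M^2\le\frac{\bar y^2}2+2\lambda J .
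$$

Hence $\bar y^2\le4\lambda J$ and $\int_0^Ty^2\,dt\le8\tau\lambda J$.

Now let $G=\Gamma+\lambda I$. Then $G\le2\sigma$, $\operatorname{tr}(G^{-1}\Gamma)\le r$ and $\operatorname{tr}(G^{-2}\Gamma)\le r/(4\lambda)$. By Eq. (18) and the Cauchy–Schwarz inequality,

$$
\frac d{dt}\log\det G\ge\frac\kappa2-\frac r\tau-\sqrt{\frac r\lambda}\,(f+Ly).
$$

Integration yields

$$
\frac12\int_0^T\kappa\,dt\le r\log(1+4J)+\frac{rT}\tau+\sqrt r\,\big(1+L\sqrt{8\tau JT}\big).
$$

The choice $\tau=J^{-1/3}/(4L)$ proves the lemma. ∎
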